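# Bivariate Fractional Stable Limit Theorem for the Sample Quantile and Measures of Dispersion for Long-Memory ARCH Processes with Infinite Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary integrated ARCH($\infty$) process without intercept, with coefficients of order $j^{-1-d}$, $0<d<1/2$. We assume that the returns have moment index $2\kappa$ with $1/(1-d)<\kappa<2$, so that their variance is finite and their fourth moment infinite. Under regularity conditions on the coefficients and the innovations, we prove a joint functional limit theorem for the sample quantile and the $r$-th absolute centred sample moment, $1\le r\le2$. Gaussian innovations are allowed. The rate is $n^{1-H}$ with $H=d+1/\kappa$, and all these estimators are driven by one totally skewed linear fractional stable motion. The limit law describing the pro-cyclicality of a non-zero historical Value-at-Risk therefore depends, up to scale, only on $d$ and $\kappa$. We verify the conditions for two explicit families of models.

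*2020 AMS classification*: 60F17; 60G22; 60G52; 62G30; 62M10

## 1 Introduction and Notation

Bräutigam and Kratz [7] proved that the sample quantile and the $r$-th absolute centred sample moment of an augmented GARCH($p$, $q$) process converge jointly, at rate $\sqrt n$, to a bivariate Brownian motion. They were motivated by two empirical findings: the pro-cyclicality of historical Value-at-Risk [6, 8], and Zumbach's correlation between realized volatility and its increment [29]. Their theorem and its extension [9] require short memory and a finite moment of order $2r$. Daily returns, however, are often described as having long memory in volatility and no fourth moment. We ask what replaces the theorem when an ARCH process has both features.

The natural model is the long-memory ARCH process of Ding and Granger [12], which includes the FIGARCH equation [2] with zero intercept. With a positive intercept one obtains a different process, of infinite variance [13], which is not considered here.

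Each feature has been studied separately. For short-memory GARCH processes without a fourth moment, Kesten's theorem [20] leads to stable limits [24]. For long-memory ARCH processes with a fourth moment, Giraitis, Surgailis and Škarnulis [16] obtained a fractional Brownian limit for sums of squares. Berkes and Horváth [3] treated smooth functions of the related LARCH model under higher moment conditions.

When both features are present, stochastic volatility models yield either Lévy or Hermite limits [22]. Fractional stable limits are known for long-memory linear filters of an external heavy-tailed noise, either iid [1, 21] or GARCH(1,1) [28]. In the ARCH model the noise is not external. Its heavy tails are created by the feedback, through an infinite-dimensional recursion to which Kesten's theorem does not apply.

Under the conditions of Section 2, we show that the joint limit is a linear fractional stable motion, even for Gaussian innovations. To our knowledge, no limit of this type was known for an ARCH process. The limit has rank one: to first order, the quantile and the dispersion estimators make the same error of scale.

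The squared volatility is also the partition function of a disordered pinning model [11], and our regime corresponds to weak disorder beyond the $L^2$ phase. For directed polymers in that regime, Junk [17] found the fluctuation exponent and Junk and Lacoin [19] found the tail up to constants. We borrow from their arguments where indicated. A limit law requires exact tail asymptotics, which we obtain by a regeneration argument.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

**Notation**

As in [7], $F_X$, $f_X$ and $q_X(p)$ are the marginal distribution function, density and quantile, and $q_n(p)=X_{(\lceil np\rceil)}$ is the sample quantile of $X_1,\dots,X_n$. Our processes are centred. We put $m(X,r)=\mathbb E|X_0|^r$ and
$$\hat m(X,n,r)=\frac1n\sum_{i=1}^n|X_i-\bar X_n|^r,\qquad T_{n,r}(X)=\begin{pmatrix}q_n(p)-q_X(p)\\ \hat m(X,n,r)-m(X,r)\end{pmatrix},$$
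with $T_{0,r}=0$. The cases $r=1$ and $r=2$ give the sample mean absolute deviation (MAD) and the sample variance. We write $[x]$ for the integer part, $\|\cdot\|_\theta$ for the $L_\theta$-norm, and $a_j\asymp a_j'$ if $a_j/a_j'$ is bounded away from $0$ and $\infty$. The positive constants $c,C$ may change from line to line.

## 2 The Bivariate Limit Theorem

Let $(\epsilon_t)_{t\in\mathbb Z}$ be iid with mean $0$ and variance $1$, and let $\mathcal F_t=\sigma(\epsilon_s,s\le t)$. We consider
$$X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\sum_{j\ge1}b_jX_{t-j}^2,\qquad b_j>0,\quad\sum_{j\ge1}b_j=1.\tag{1}$$
By a *solution* we mean a process for which $\sigma_t\ge0$ is a fixed measurable function of $(\epsilon_{t-1},\epsilon_{t-2},\dots)$ and $0<\mathbb EX_0^2<\infty$. Since (1) is homogeneous, we normalise $\mathbb EX_0^2=1$. Define $(u_j)$ and $\kappa$ by
$$\sum_{j\ge0}u_jz^j=\Big(1-\sum_{j\ge1}b_jz^j\Big)^{-1},\qquad \kappa=\sup\{\theta:\mathbb E|X_0|^{2\theta}<\infty\}.$$

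We use conditions on the coefficients, on the innovations and on the moments of the process.

- $(B_d)$: For some $d\in(0,1/2)$ and $c_u>0$, $b_j\asymp j^{-1-d}$ and $u_j=c_uj^{d-1}(1+O(j^{-1/2}))$.
- $(M_2)$: $\mathbb E\epsilon_0^4<\infty$.
- $(C)$: $\epsilon_0$ has a positive $C^1$ density $f_\epsilon$ with $(1+|x|)f_\epsilon(x)+x^2|f_\epsilon'(x)|$ bounded, and $\log|\epsilon_0|$ has a log-concave density.
- $(T_\kappa)$: $1/(1-d)<\kappa<2$.

**Remark 1.** Conditions $(M_2)$ and $(C)$ hold for Gaussian innovations and for standardised Student innovations with more than four degrees of freedom. The lower bound in $(T_\kappa)$ says exactly that
$$H:=d+1/\kappa<1.$$

Let $(\Lambda(s))_{s\in\mathbb R}$ be the centred $\kappa$-stable Lévy process with Lévy measure $\kappa x^{-\kappa-1}dx$ on $(0,\infty)$. The linear fractional stable motion
$$L(t)=\int_{\mathbb R}\big((t-s)_+^d-(-s)_+^d\big)\,d\Lambda(s)$$
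is $H$-self-similar, has stationary increments and has a continuous version [26]. Put $S_n=\sum_{t=1}^n(X_t^2-1)$.

**Theorem 2 (bivariate fractional stable limit).** *Let $X$ be a solution of (1) satisfying $(B_d)$, $(M_2)$, $(C)$ and $(T_\kappa)$. There is a constant $c_*>0$ such that, for all $p\in(0,1)$ and $r\in[1,2]$,*
$$n^{-H}[nt]\;T_{[nt],r}(X)\ \xrightarrow{D_2[0,1]}\ \frac{c_*}{2}\begin{pmatrix}q_X(p)\\ r\,m(X,r)\end{pmatrix}L(t).$$
*More precisely, $n^{-H}S_{[nt]}\to c_*L(t)$ in distribution in $D[0,1]$, and*
$$\max_{l\le n}\left|\,l\,T_{l,r}(X)-\frac12\begin{pmatrix}q_X(p)\\ r\,m(X,r)\end{pmatrix}S_l\right|=o_P(n^H).\tag{2}$$

**Remark 3.** By (2), the convergence holds jointly for finitely many $p$ and $r$. The MAD has a non-Gaussian limit although $|X_0|$ has finite variance. The same is true of the sample quantile when $q_X(p)\ne0$, although it is computed from bounded indicators. We make no claim for $r>2$ or at the endpoints of $(T_\kappa)$.

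In [6, 8], pro-cyclicality is measured by comparing realized volatility with the look-forward ratio $q_n'(p)/q_n(p)$, where $q_n'(p)$ is the sample quantile of $X_{n+1},\dots,X_{2n}$.

**Corollary 4.** *Under the conditions of Theorem 2, if $q_X(p)\neq0$, then*
$$n^{1-H}\left(\log\left|\frac{q_n'(p)}{q_n(p)}\right|,\ \frac1r\log\frac{\hat m(X,n,r)}{m(X,r)}\right)\xrightarrow{d}\frac{c_*}2\big(L(2)-2L(1),\ L(1)\big).$$
*Moreover, $\mathbb E[L(2)-2L(1)\mid L(1)>x]<0$ for every $x\in\mathbb R$.*

In the limit, future risk is thus overestimated on average when realized volatility exceeds any given threshold. In the short-memory models of [8], the strength of this effect depends on $p$ and $r$. Here it depends on neither.

**Idea of the proof -** The squares are a linear filter, with weights $u_j$, of the martingale differences $X_t^2-\sigma_t^2$. We cut these into independent blocks and view a block sum as the change in total mass of a linear Markov chain.

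The mass is unlikely to become very large unless a fixed share of it is often multiplied by a single innovation. We mark some of these innovations so that the marked ones are exactly Pareto distributed on a long interval. The chain almost regenerates at the first of them. This turns tail bounds into tail asymptotics and yields the stable limit. A reduction principle then gives (2).

## 3 Examples

The first family shows that an arbitrarily small fractional difference brings a heavy-tailed GARCH(1,1) model of finite variance into our regime. The second shows that every $d\in(0,1/2)$ occurs.

**Proposition 5.** *In both cases below, (1) has a solution satisfying the conditions of Theorem 2.*

*(a) FIGARCH$(1,d,1)$ without intercept. Assume $(M_2)$ and $(C)$, let $\alpha,\beta>0$ satisfy $\alpha+\beta<1<\mathbb E(\alpha\epsilon_0^2+\beta)^2$, and let*
$$1-\sum_{j\ge1}b_jz^j=(1-z)^d\,\frac{1-(\alpha+\beta)z}{1-\beta z},$$
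*with $d>0$ sufficiently small.*

*(b) Let $d\in(0,1/2)$ and $\sum_ju_jz^j=1-\lambda+\lambda(1-z)^{-d}$. Take $\lambda>0$ sufficiently small, and then standardised Student innovations whose degrees of freedom exceed $4$ by a sufficiently small amount.*

For instance, (a) applies to Gaussian innovations with $\alpha=0.1$ and $\beta=0.895$.

## 4 Proofs

We first establish auxiliary results, assuming the conditions of Theorem 2. Write
$$\xi_t=\epsilon_t^2,\quad \eta_t=\xi_t-1,\quad V_t=\sigma_t^2,\quad \nu_t=\eta_tV_t,\quad \rho=1-H\in(0,\tfrac12).$$
The letter $\theta$ denotes an exponent in $(1/(1-d),\kappa)$. A bound $Ck^{a+}$ means that, for every $\iota>0$, the bound $Ck^{a+\iota}$ holds once $\theta$ is close enough to $\kappa$.

For martingale differences $D_s$, the inequalities of Doob and von Bahr–Esseen [27] give
$$\mathbb E\sup_l\Big|\sum_{s\le l}D_s\Big|^\theta\le C\sum_s\mathbb E|D_s|^\theta.\tag{3}$$
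If $\mathbb P(|D_s|>x)\le a_sx^{-\kappa}$ for all $x>0$, then also
$$\mathbb P\Big(\Big|\sum_sD_s\Big|>x\Big)\le Cx^{-\kappa}\sum_sa_s.\tag{4}$$
To see this, truncate at $x$, recentre, and bound the two parts in $L_2$ and $L_1$.

### 4.1 Expansions and moments

Give a path $s=t_0<\dots<t_k=t$ the weight $\prod_{i=1}^kb_{t_i-t_{i-1}}\prod_{i=1}^{k-1}\xi_{t_i}$. Let $Z_{s,t}$ be the total weight of the paths from $s$ to $t$, so that $\mathbb EZ_{s,t}=u_{t-s}$.

Iterating (1) shows that $V_t$ depends on $\epsilon_s$ only through the additive term $\xi_sV_sZ_{s,t}$. Hence, if $\mathcal G$ is generated by any set of innovations other than $\epsilon_s$,
$$\mathbb E[V_t\mid\mathcal G,\epsilon_s]-\mathbb E[V_t\mid\mathcal G]=\eta_s\,\mathbb E[V_sZ_{s,t}\mid\mathcal G].\tag{5}$$
Revealing the innovations forwards or backwards in time gives
$$X_t^2=1+\sum_{j\ge0}u_j\nu_{t-j},\qquad V_t^{(k)}:=\mathbb E[V_t\mid\epsilon_{t-1},\dots,\epsilon_{t-k}]=1+\sum_{j=1}^k\eta_{t-j}Z_{t-j,t}.\tag{6}$$

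For a non-negative sequence $\mu=(\mu_j)_{j\ge1}$ of finite mass $|\mu|=\sum_j\mu_j$, define a Markov chain by $\mu^0=\mu$ and
$$Y_t=\mu_1^{t-1},\qquad \mu_j^t=\mu_{j+1}^{t-1}+b_j\xi_tY_t,\qquad W_t=|\mu^t|=|\mu|+\sum_{s\le t}\eta_sY_s.$$
We write $\mathbb P_\mu,\mathbb E_\mu$ to indicate the initial state, and $T(y)=\inf\{t\ge0:W_t\ge y\}$. The chain is linear in $\mu$, the process $W$ is a non-negative martingale, and $Y_t\le W_{t-1}$.

For $\mu=b=(b_j)$ we have $Y_t=Z_{0,t}$. By time reflection, $(W_k)$ then has the law of $(V_0^{(k)})$, and $W_\infty$ has the law of $V_0$. If $\mu$ is a unit vector, $W_\infty$ has the law of $X_0^2$. By linearity $W$ is always uniformly integrable, and Jensen's inequality gives
$$\mathbb E_\mu\Phi(W_\infty)\le\mathbb E\Phi(|\mu|X_0^2)\quad\text{for convex }\Phi\ge0.\tag{7}$$

The first lemma plays the role of the local estimates for polymers in [18].

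**Lemma 6.** *For every $\theta$ and $\iota>0$, $\|Z_{0,k}\|_\theta\le Ck^{d-1+\iota}$.*

*Proof.* Let $N=\lceil k^{1-\iota/3}\rceil$. For small $c$ we have $\sum_{j\le N}b_je^{cj/N}\le1$, because $\sum_{j>N}b_j\asymp N^{-d}$ and $\sum_{j\le N}jb_j\asymp N^{1-d}$. The paths whose steps are all at most $N$ therefore have expected total weight at most $e^{-ck/N}$. This weight is at most $W_{k-1}$, for the chain started at $b$, so it is bounded in $L_{\theta'}$ for $\theta<\theta'<\kappa$. By interpolation, its $L_\theta$-norm decays faster than any power of $k$.

Every other path has a step $(i,j)$ longer than $N$, and $i\le z<j$ for some multiple $z$ of $N$. For a given $z$, such paths have total weight at most
$$CN^{-1-d}\Big(1+\sum_{0<i\le z}\xi_iZ_{0,i}\Big)\Big(1+\sum_{z<j<k}\xi_jZ_{j,k}\Big).$$
The first bracket is at most $Ck^dW_z$, since $\sum_{j\ge k}b_j\ge ck^{-d}$. The second is independent of it and satisfies the same norm bound by reflection. Summing over $z$ gives an $L_\theta$-norm of at most $C(k/N)N^{-1-d}k^{2d}\le Ck^{d-1+\iota}$. $\square$

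Together with (3) and (6), Lemma 6 gives
$$\mathbb EZ_{0,k}^\theta\le Ck^{-1-\rho\theta+},\qquad \|V_0-V_0^{(k)}\|_\theta+\|\mathbb E[V_0\mid\mathcal F_{-k}]-1\|_\theta\le Ck^{-\rho+}.\tag{8}$$
Since $Y_t=\mu_t+\sum_{j<t}\mu_j\xi_jZ_{j,t}$, it also gives $\|Y_t\|_\theta\le(\mu*z)_t$ for a fixed sequence $z\in\ell^\theta$. Thus
$$\mathbb E_\mu\sum_tY_t^\theta\le\|\mu*z\|_{\ell^\theta}^\theta\le C|\mu|^\theta.\tag{9}$$

The next proof follows the convexity and concentration argument of Talagrand, as used in [10].

**Lemma 7.** *$V_0$ has negative moments of all orders.*

*Proof.* A log-concave law on $\mathbb R$ satisfies a Poincaré inequality [5]. Its product measures therefore have the following property [23, Chapters 3 and 5]. If $A$ has measure at least $1/2$, the points at Euclidean distance more than $x$ from $A$ have measure at most $Ce^{-cx}$, with $c,C$ independent of the dimension.

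Start the chain at the uniform probability $\mu$ on $\{1,\dots,N\}$, and regard $W_k$ as a function of $(\log\xi_t)_{t\le k}$. Then $\log W_k$ is convex. The $t$-th partial derivative of $W_k$ is $\xi_tY_t$ times an independent copy of $V_0^{(k-t)}$. By (3) and (9),
$$\mathbb E|W_k-1|^\theta+\mathbb E|\nabla W_k|^\theta\le C\|\mu*z\|_{\ell^\theta}^\theta,$$
which tends to $0$ as $N\to\infty$.

Given $\iota>0$, we can thus fix $N$ so that $A=\{W_k\ge1/2,\ |\nabla\log W_k|\le\iota\}$ has probability at least $1/2$ for all $k$. Convexity gives $\log W_k\ge-\log2-\iota\operatorname{dist}(\cdot,A)$, so $\mathbb P_\mu(W_k<y)\le C(2y)^{c/\iota}$. Let $k\to\infty$ and use that $b$ dominates a positive multiple of $\mu$. $\square$

### 4.2 Tail asymptotics

We begin with an inequality that will be used twice. Fix $\theta$, let $|\mu|=1$, $T_k=T(2^k)$ and $\delta\in(0,1)$, and let $\zeta\le\infty$ be a stopping time. Put
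$$e_k=2^{(\kappa-2)k}\,\mathbb E_\mu W_{T_k\wedge\zeta}^2,\qquad \lambda_j=2^{(\kappa-2)j}\,\mathbb E_\mu\sum_{T_j<t\le T_{j+1}\wedge\zeta}Y_t^2\,\mathbf 1_{(Y_t>\delta2^{j+1})}.$$
Clearly
$$\mathbb P_\mu(T_k\le\zeta,\ T_k<\infty)\le2^{-\kappa k}e_k.\tag{10}$$

We have $\mathbb E_\mu W_{T_k\wedge\zeta}^2=1+\mathbb E\eta_0^2\,\mathbb E_\mu\sum_{t\le T_k\wedge\zeta}Y_t^2$, which is finite by (9). If the range $T_j<t\le T_{j+1}\wedge\zeta$ is not empty, then $W_{T_j}<2^{j+1}$. By (9) and the Markov property at $T_j$, the terms in this range with $Y_t\le\delta2^{j+1}$ contribute at most $C\delta^{2-\theta}4^j\,\mathbb P_\mu(T_j<\zeta)$. Hence
$$e_k\le2^{(\kappa-2)k}+C_1\sum_{0\le j<k}2^{(\kappa-2)(k-j)}\big(\delta^{2-\theta}e_j+\lambda_j\big),\tag{11}$$
with $C_1$ independent of $\mu,\zeta,\delta$. Fix $\delta_0\in(0,1)$ such that $C_1\delta_0^{2-\theta}\sum_{i\ge0}2^{(\kappa-2)i/2}\le1/2$.

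The use of super- and submultiplicativity in the next lemma comes from [19].

**Lemma 8.** *Let $\ell(x)=\mathbb P_b(\sup_t\xi_tY_t>x)$. For $x\ge1$, $\ell(x)\asymp\mathbb P(V_0>x)\asymp x^{-\kappa}$.*

*Proof.* When $\xi_tY_t>x$, the state $\mu^t$ dominates $xb$. Thus $\ell(xy)\ge\ell(x)\ell(y)$ and $\mathbb P(V_0>x)\ge\ell(x)\mathbb P(V_0\ge1)$. It follows that $\ell(x)^i\le Cx^{-\theta'i}$ for all $i$ and $\theta'<\kappa$, so $\ell(x)\le x^{-\kappa}$.

Use (11) with $\mu=b$ and $\zeta=\infty$. Since $Y$ is predictable, we can apply (9) just before the first time counted in $\lambda_j$. That time is finite with probability at most $\ell(\delta2^j)/\mathbb P(\xi_0\ge1)$. Therefore
$$\lambda_j\le C2^{\kappa j}\ell(\delta2^j)\le C\delta^{-\kappa}.$$
With $\delta=\delta_0$, induction gives $\sup_ke_k<\infty$. By (10) this proves the upper bound. It also gives
$$\mathbb E_bW_{T(y)}^2\le Cy^{2-\kappa},\qquad y\ge1.\tag{12}$$

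For the lower bound, let $\Phi(w)=w^2$ on $[0,1]$ and $\Phi(w)=2w-1$ for $w>1$. This function is convex, and $\Phi(aw)\le\max(a,a^2)\Phi(w)$. Put $A(y)=\mathbb E\Phi(X_0^2/y)$, so that $A(y)\ge y^{-2}$ for $y\ge1$. Apply (7) at $T_k$ if $T_k<\infty$, and use $W_\infty\le2^k$ otherwise. With $C_0=\mathbb E\max(\xi_0,\xi_0^2)$ we obtain
$$A(2^ky)\le C_0\,\mathbb E_b\Phi\big(W_\infty/(2^ky)\big)\le C_02^{-\kappa k}e_kA(y).$$
If $C_0e_k<1$ for some $k\ge1$, iteration would give $X_0^2$ a moment of order above $\kappa$. So $e_k\ge1/C_0$.

In (11), choose $\delta$ so small that the terms $\delta^{2-\theta}e_j$ contribute at most $1/(4C_0)$. Then choose $J$ so that the terms $\lambda_j$ with $j<k-J$ contribute at most as much. For large $k$, the remaining terms give $\ell(\delta2^{k-J})\ge c2^{-\kappa k}$. $\square$

We now study the two functions
$$\Psi_1(\mu,x)=\mathbb P_\mu(W_\infty>x),\qquad\Psi_2(\mu,x)=\mathbb E_\mu\#\{t:Y_t>x\}.$$
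For all $x>0$,
$$\mathbb P_\mu\big(\sup_tW_t\ge x\big)+\Psi_1(\mu,x)+\Psi_2(\mu,x)\le C(|\mu|/x)^\kappa.\tag{13}$$
For the first two terms, use Doob's inequality for $(W_t-x/2)_+$, then (7) and Lemma 8. For the third, (9) gives $\Psi_2\le Cx^{-\theta}\mathbb E_\mu[W_{T(x)}^\theta;T(x)<\infty]$, and the bound on the first term applies.

Both functions satisfy $\Psi(a\mu,ax)=\Psi(\mu,x)$ and, by linearity,
$$\Psi(\mu,x)\le\Psi(\mu+\mu',x)\le\Psi(\mu,(1-\iota)x)+\Psi(\mu',\iota x).\tag{14}$$
For any stopping time $\zeta\le T(x)$, the Markov property gives
$$\Psi(\mu,x)=\mathbb E_\mu[\Psi(\mu^\zeta,x);\zeta<\infty].\tag{15}$$

Next we use a splitting device in the spirit of Nummelin [25]. Fix $K\ge4$. By $(C)$, the density of $\xi_0$ is bounded below on $[K,K^2]$. Using independent uniform variables, which we add to the filtration, we can mark each time $t$ with a probability depending on $\xi_t$ so that
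$$\mathbb P(t\text{ is marked},\ \xi_t\in ds)=c_K\,s^{-\kappa-1}\mathbf 1_{[K,K^2]}(s)\,ds,\qquad c_K>0.$$
Let $\tau$ be the first marked time $t$ with $Y_t>\delta_0W_{t-1}$, and put
$$h_K(\mu)=\mathbb E_\mu[(\xi_\tau Y_\tau)^\kappa;\tau<\infty].$$

**Lemma 9.** *We have $h_K(\mu)\le C|\mu|^\kappa$, with $C$ independent of $K$. For each $K$ there are $\gamma>0$ and $C_K$ such that $\mathbb E_\mu\sup_{t\le\tau}W_t^{\kappa+\gamma}\le C_K|\mu|^{\kappa+\gamma}$ for all $\mu$.*

*Proof.* Since $\mu^\tau\ge\xi_\tau Y_\tau b$, Lemma 8 gives
$$x^\kappa\Psi_1(\mu,x)\ge c\,\mathbb E_\mu[(\xi_\tau Y_\tau)^\kappa;\tau<\infty,\ \xi_\tau Y_\tau\le x].$$
Letting $x\to\infty$ and using (13) proves the first claim. Summing over the values of $\tau$, it implies
$$\mathbb E_\mu\sum_{t\le\tau}Y_t^\kappa\mathbf 1_{(Y_t>\delta_0W_{t-1})}\le C_K|\mu|^\kappa.$$

By homogeneity assume $|\mu|=1$, and use (11) with $\zeta=\tau$ and $\delta=\delta_0$. Every time counted in $\lambda_j$ satisfies $\delta_0W_{t-1}<Y_t<2^{j+1}$. The last display, applied at $T_k$, therefore gives
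$$\sum_{j\ge k}\lambda_j\le C_K\,\mathbb E_\mu[W_{T_k}^\kappa;T_k<\tau]\le C_Ke_k.$$

Let $0<\gamma\le(2-\kappa)/2$ and $E_N=\sum_{k\le N}2^{\gamma k}e_k$. By (11) and the choice of $\delta_0$,
$$E_N\le C+C\sum_{j\le N}2^{\gamma j}\lambda_j.$$
Since $2^{\gamma j}\le1+\gamma\sum_{k=1}^j2^{\gamma k}$, the last sum is at most $C_K(1+\gamma E_N)$. For small $\gamma$ we get $\sup_NE_N\le C_K$, and (10) concludes. $\square$

**Proposition 10.** *There are constants $c_1,c_2>0$ and a function $h$, homogeneous of degree $\kappa$ with $h(b)=1$, such that for $i=1,2$,*
$$\sup_{|\mu|\ge1}\ |\mu|^{-2}\,\big|x^\kappa\Psi_i(\mu,x)-c_ih(\mu)\big|\to0\qquad(x\to\infty).$$

*Proof.* Let $\Psi$ be either function and $g(x)=x^\kappa\Psi(b,x)$. By (13), $g$ is bounded. By Lemma 8 it is bounded below on $[1,\infty)$; for $\Psi_2$, use $Y_{t+1}\ge b_1\xi_tY_t$. The average
$$g_K(x)=\frac1{\log K}\int_K^{K^2}g(x/s)\,\frac{ds}s$$
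satisfies $|g_K(ax)-g_K(x)|\le C|\log a|/\log K$.

Apply (15) with $\zeta=\tau\wedge T(x)$ and $|\mu|\le1$. By (13) and Lemma 9, the event $\{T(x)<\tau\}$ contributes $o(x^{-\kappa})$, uniformly in $\mu$. On $\{\tau=t\le T(x)\}$ we have
$$\mu^t=\xi_tY_tb+\mu',\qquad|\mu'|\le Y_t/\delta_0.$$
Given this event and the past up to $t-1$, the variable $\xi_t$ has a density proportional to $s^{-\kappa-1}$ on $[K,K^2]$. Hence $x^\kappa\Psi(\xi_tY_tb,x)$ has the same conditional mean as $(\xi_tY_t)^\kappa g_K(x/Y_t)$.

Use (14) with $\iota=K^{-1/2}$. By (13), $x^\kappa\Psi(\mu',\iota x)\le CK^{-\kappa/2}(\xi_tY_t)^\kappa$. Lemma 9 bounds the resulting errors and removes the restriction $\tau\le T(x)$. We obtain
$$x^\kappa\Psi(\mu,x)=\mathbb E_\mu\big[(\xi_\tau Y_\tau)^\kappa g_K(x/Y_\tau);\tau<\infty\big]+O(K^{-1/2})+o(1).\tag{16}$$
Both errors are uniform in $|\mu|\le1$, and $o(1)$ refers to $x\to\infty$ with $K$ fixed.

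Take $\mu=b$ in (16), let $x\to\infty$, and then let $K\to\infty$. This shows that $g(ax)-g(x)\to0$, locally uniformly in $a>0$. By the uniform integrability in Lemma 9, (16) now becomes
$$x^\kappa\Psi(\mu,x)=g(x)h_K(\mu)+O(K^{-1/2})+o(1).$$
As $g$ is bounded below, $h_K$ converges uniformly on $|\mu|\le1$ as $K\to\infty$. Its limit $h$ does not depend on the choice of $\Psi$, is homogeneous of degree $\kappa$, and has $h(b)=1$.

By homogeneity, $x^\kappa\Psi(\mu,x)-g(x)h(\mu)\to0$ uniformly on bounded sets. This difference is always $O(|\mu|^\kappa)$, and $\kappa<2$. So
$$|x^\kappa\Psi(\mu,x)-g(x)h(\mu)|\le\omega(x)|\mu|^2\quad\text{for }|\mu|\ge1,\qquad\omega(x)\to0.\tag{17}$$

It remains to show that $g$ converges. For $x,y\ge1$, apply (15) to $\Psi(b,xy)$ at time $T(y)$, then (17) to the state $\mu^{T(y)}/y$, and then (12). Uniformly in $y$,
$$g(xy)=g(x)\,\mathbb E_b[h(\mu^{T(y)});T(y)<\infty]+O(\omega(x)).$$
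Letting $x\to\infty$ with $y$ fixed shows that the expectation equals $1$. Thus $\sup_{y\ge1}|g(xy)-g(x)|\to0$, and $g$ has a positive limit. $\square$

We can now find the tail of a block sum. Let $B=[n^{1/10}]$ and $M=\sum_{t=1}^B\eta_tV_t^{(t-1)}$. By (8), we may take $\theta$ so close to $\kappa$ that
$$\sum_{0\le k<B}\Big(\mathbb E|V_0-V_0^{(k)}|^\theta+\sum_{j>k}\mathbb EZ_{0,j}^\theta\Big)\le CB^{1-\rho},\qquad n^{1-\theta/\kappa}=o(B^\rho).\tag{18}$$

**Proposition 11.** *We have $\mathbb EM=0$, $M\ge-B$, and $\mathbb P(|M|>x)\le CBx^{-\kappa}$ for all $x>0$. For every $a>0$,*
$$\frac nB\,\mathbb P(M>an^{1/\kappa})\to\frac{c_1^2}{c_2}\,a^{-\kappa}.$$

*Proof.* Start the chain at $\mu_j=\mathbf 1_{(j\le B)}\sum_{i\ge j}b_i$. Taking conditional expectations in (1) shows that $Y_t=V_t^{(t-1)}$ for $t\le B$. So $M=W_B-|\mu|$, with $|\mu|\le B$. By (13) for the initial state $b$, we have $\mathbb P(Y_t>x)\le Cx^{-\kappa}$ for $t\le B$. Together with (4), this gives the first three claims.

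Let $x=an^{1/\kappa}$, $y=B^3$ and $E=\{T(y)\le B\}$. Then $x/y\to\infty$, and
$$\mathbb E[W_{T(y)}^2;E]\le C\sum_{t\le B}\mathbb E[Y_t^2;Y_t\le y]\le CBy^{2-\kappa}.$$
In particular $\mathbb P(E)\le CBy^{-\kappa}$. Put $A_n=\mathbb E[h(\mu^{T(y)});E]$. Proposition 10, applied to $\mu^{T(y)}/y$ at level $x/y$, gives
$$x^\kappa\,\mathbb P(E,\ W_\infty>x)=c_1A_n+o(B),\qquad x^\kappa\,\mathbb E[\#\{t:Y_t>x\};E]=c_2A_n+o(B).\tag{19}$$

We show that times after $B$ do not matter. For $t>B$, the argument for (5), with $\mathbb EY_s=1$ for $s\le B$, gives
$$Y_t=\mathbb E[Y_t\mid\epsilon_s,\ s>B]+\sum_{s=1}^B\eta_sZ_{s,t}.$$
The first term is independent of $E$, and the second is a martingale in reversed time. By (3), (9) and (18),
$$\mathbb E\Big[\sum_{t>B}Y_t^\theta;E\Big]\le CB^\theta\,\mathbb P(E)+CB^{1-\rho}\le CB^{1-\rho}=o(Bx^{\theta-\kappa}).\tag{20}$$

The second expectation in (19) therefore equals $\sum_{t\le B}\mathbb P(V_t^{(t-1)}>x)+o(Bx^{-\kappa})$. Proposition 10 gives $\mathbb P(V_0>x)\sim c_1x^{-\kappa}$, so by (18) this is $(c_1+o(1))Bx^{-\kappa}$. Hence $A_n/B\to c_1/c_2$.

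Finally, (3) and (20) give $\mathbb P(E,\ |W_\infty-W_B|>\iota x)=o(Bx^{-\kappa})$ for each $\iota>0$. Since $\{M>x\}\subset E$, the first relation in (19), at levels arbitrarily close to $x$ in ratio, completes the proof. $\square$

### 4.3 A reduction principle

**Proposition 12.** *There are $\gamma>0$ and $C$ with the following property. If $G\in C^2(0,\infty)$ satisfies $|vG'(v)|+|v^2G''(v)|\le1+v$ and $\mathbb E[V_0G'(V_0)]=0$, then*
$$\mathbb E\max_{l\le n}\Big|\sum_{t=1}^l\big(G(V_t)-\mathbb EG(V_0)\big)\Big|\le Cn^{H-\gamma}.$$

*Proof.* Fix $a\in(1/\kappa,1)$ and let $k=[n^a]$. The variables $U_t=V_t^{(k)}$ and $\bar V_t=\mathbb E[V_t\mid\mathcal F_{t-k-1}]$ are independent. By Lemma 7 and Jensen's inequality, all conditional expectations of $V_t$ have uniformly bounded negative moments. We use this below through Hölder's inequality.

*Factorisation -* Reveal $\epsilon_{t-1},\dots,\epsilon_{t-k}$ in turn, given $\mathcal F_{t-k-1}$. By (5) and (6),
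$$V_t-U_t\bar V_t=\sum_{s=1}^k\eta_{t-s}Z_{t-s,t}\Delta_s,\qquad\Delta_s=\sum_{j>k}(u_{j-s}-u_j)\nu_{t-j}.$$
By (3) and $(B_d)$, the norm $\|\Delta_s\|_\theta$ is at most $C(s/k+k^{-1/2})k^{-\rho+}$ for $s\le k/2$, and at most $C(k-s+1)^{-\rho+}$ otherwise. Since $\rho<1/2$, (3) and (8) give $\|V_t-U_t\bar V_t\|_\theta\le Ck^{-2\rho+}$. As $|G'(v)|\le1+1/v$,
$$\mathbb E|G(V_t)-G(U_t\bar V_t)|\le Ck^{-2\rho+}.\tag{21}$$

*Remote past -* The function $\phi(v)=\mathbb EG(vU_0)$ satisfies the same derivative bounds as $G$. So
$$|\phi(v)-\phi(1)-\phi'(1)(v-1)|\le C|v-1|^\theta(1+1/v).$$
Also $|\phi'(1)|=|\mathbb E[U_0G'(U_0)-V_0G'(V_0)]|\le Ck^{-\rho+}$. By (8),
$$\mathbb E|\phi(\bar V_t)-\phi(1)|\le Ck^{-\rho\kappa+}.\tag{22}$$

*Recent past -* For $0\le j\le k$, let
$$D_t^j=G(V_t^{(j)}\bar V_t)-\mathbb E[G(V_t^{(j)}\bar V_t)\mid\mathcal F_{t-k-1}].$$
Then $D_t^0=0$ and $D_t^k=G(U_t\bar V_t)-\phi(\bar V_t)$.

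Let $i<j$ be consecutive terms of the sequence $0,1,2,4,\dots,k$. The difference $D_t^j-D_t^i$ is $\mathcal F_{t-1}$-measurable and centred given $\mathcal F_{t-j-1}$. Its $L_\theta$-norm is at most $Cj^{-\rho+}$, by (8) and the bound
$$|G(xv)-G(yv)|\le|x-y|(v+1/x+1/y).$$
Apply (3) to each residue class of $t$ modulo $j$. The maximal partial sum of these differences then has norm at most $Cj(n/j)^{1/\theta}j^{-\rho+}$. Summing over $j$ gives
$$\mathbb E\max_{l\le n}\Big|\sum_{t=1}^lD_t^k\Big|\le Cn^{1/\kappa+}k^d.$$

By (21) and (22), $|\mathbb EG(V_0)-\phi(1)|\le Ck^{-\rho\kappa+}$. The total is therefore at most $C(nk^{-\rho\kappa+}+n^{1/\kappa+}k^d)$. Both $1-a\rho\kappa$ and $1/\kappa+ad$ are smaller than $H$. $\square$

### 4.4 Proofs of the main results

**Proof of Theorem 2.** There are four steps.

*Step 1: Limit of the sums of squares.*

By (6), $\sum_ia_iS_{[nt_i]}=\sum_sw_s\nu_s$ for any finite linear combination. Condition $(B_d)$ gives $|w_s|\le Cn^d(1+|s|/n)^{d-1}$, and the increments of $w$ are bounded in $\ell^\theta$. If $s/n\to x$, then
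$$n^{-d}w_s\to w(x):=\frac{c_u}d\sum_ia_i\big((t_i-x)_+^d-(-x)_+^d\big).$$

Partition $\mathbb Z$ into blocks of length $B$. Making the weights constant on each block changes the sum by $O(B)$ in $L_\theta$, by (3). Next, replace each $V_s$ by its conditional expectation given the innovations of its own block. By (3) and (18), this costs at most $Cn^{d+1/\theta}B^{-\rho/\theta}=o(n^H)$. We are left with $\sum_jw_{jB}M_j$, where the $M_j$ are independent copies of $M$.

Proposition 11, integration by parts and dominated convergence give, locally uniformly in $z\in\mathbb R$,
$$\frac nB\Big(\mathbb Ee^{izM/n^{1/\kappa}}-1\Big)\to\psi(z):=\frac{c_1^2}{c_2}\int_0^\infty(e^{izx}-1-izx)\,\kappa x^{-\kappa-1}dx.$$
The left side is bounded by $C|z|^\kappa$. Since $(1-d)\kappa>1$, dominated convergence now yields
$$\mathbb E\exp\Big(in^{-H}\sum_jw_{jB}M_j\Big)\to\exp\int_{\mathbb R}\psi(w(x))\,dx.$$
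So the finite-dimensional distributions of $n^{-H}S_{[nt]}$ converge to those of $c_*L$, where
$$c_*=\frac{c_u}d\Big(\frac{c_1^2}{c_2}\Big)^{1/\kappa}.$$

By Lemma 8 and (4), $\mathbb P(|S_N|>x)\le CN^{\kappa H}x^{-\kappa}$. The increments are stationary and $\kappa H>1$, so the same bound holds for the maximum [4, Theorem 12.2]:
$$\mathbb P\big(\max_{l\le N}|S_l|>x\big)\le CN^{\kappa H}x^{-\kappa}.\tag{23}$$
This gives tightness in the uniform topology.

*Step 2: Reduction to the sums of squares.*

Let $\varphi(x)=|x|^r$ or $\varphi(x)=\mathbf 1_{(x\le z)}$. Put $G(v)=\mathbb E\varphi(\sqrt v\epsilon_0)$ and $J=\mathbb E[V_0G'(V_0)]$. In the first case $J=r\,m(X,r)/2$. In the second $J=-zf_X(z)/2$, where $f_X(z)=\mathbb E[\sigma_0^{-1}f_\epsilon(z/\sigma_0)]$ is positive and continuous by $(C)$ and Lemma 7.

By $(C)$, Proposition 12 applies to a constant multiple of $G(v)-Jv$, with a constant independent of $z$. Moreover, $\varphi(X_t)-G(V_t)$ and $X_t^2-V_t$ are martingale differences bounded in $L_\theta$, and we may take $1/\theta<H$. For some $\gamma>0$ we obtain, uniformly in $z$,
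$$\mathbb E\max_{l\le n}\Big|\sum_{t=1}^l\big(\varphi(X_t)-\mathbb E\varphi(X_0)\big)-JS_l\Big|\le Cn^{H-\gamma}.\tag{24}$$

*Step 3: Representation of the absolute centred sample moment.*

Let $\tilde m_l=l^{-1}\sum_{t=1}^l|X_t|^r$. Minkowski's inequality gives
$$|\hat m(X,l,r)-\tilde m_l|\le C|\bar X_l|\,\tilde m_l^{\,1-1/r}.$$
By ergodicity, $\sup_l\tilde m_l<\infty$ almost surely. By Doob's inequality, $\max_{l\le n}l|\bar X_l|=O_P(\sqrt n)$. As $H>1/2$, (24) proves the second coordinate of (2).

*Step 4: Representation of the sample quantile.*

We use the inversion argument of Ghosh [15], uniformly in time. Write $q=q_X(p)$, and let $F_l$ be the empirical distribution function. Then $q_l(p)\le z$ if and only if $F_l(z)\ge p$.

Fix $\iota>0$. For each fixed $y$, (23) and (24) give, uniformly in $\iota n\le l\le n$,
$$n^\rho\big(F_l(q+yn^{-\rho})-p\big)=f_X(q)\Big(y-\frac q2\,\frac{n^\rho S_l}l\Big)+o_P(1).$$
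The variables $n^\rho S_l/l$ are uniformly bounded in probability on this range. Letting $y$ run over a large, fine, finite grid proves the first coordinate of (2) for $\iota n\le l\le n$.

For smaller $l$, fix $a>0$ and put $x=an^H$. By ergodicity $q_l(p)\to q$ almost surely, so $\max_{l\le x}l|q_l(p)-q|=o(x)$ almost surely.

Now let $N\ge x$ be a power of two. Suppose that $l|q_l(p)-q|>x$ for some $l\in(N/2,N]$. Since $f_X$ is bounded below on $[q-1,q+1]$, we then have $l|F_l(z)-F_X(z)|\ge cx$ at one of the two points $z=q\pm x/N$. By (23) and (24), this has probability at most $CN^H/x$. Summing over $N\le2\iota n$ gives
$$\limsup_n\ \mathbb P\Big(\max_{l\le\iota n}l|q_l(p)-q|>an^H\Big)\le C\iota^H/a.$$
The term $\max_{l\le\iota n}|S_l|$ is controlled by (23). Letting $\iota\to0$ proves (2), and Step 1 completes the proof. $\square$

**Proof of Corollary 4.** By stationarity, (2) also applies to the second window. The convergence follows from Step 1 and the delta method.

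The variables $\Delta_1=L(1)$ and $\Delta_2=L(2)-L(1)$ are integrable and have the same law. Further, $\Delta_2$ contains the summand $\int_1^2(2-s)^d\,d\Lambda(s)$, which is independent of $\Delta_1$ and of the rest of $\Delta_2$. Stable laws of index above one have support $\mathbb R$, so $\mathbb P(\Delta_1>x>\Delta_2)>0$. Therefore
$$\mathbb E[(\Delta_2-x);\Delta_1>x]<\mathbb E(\Delta_2-x)_+=\mathbb E[(\Delta_1-x);\Delta_1>x].\qquad\square$$

**Proof of Proposition 5.** We first give two criteria, which do not presuppose a solution. The first is a finite-size criterion in the spirit of [11].

Fix $\theta\in(1,2)$ and an integer $K\ge0$. For $t>K$ let
$$Z_t^K=\mathbb E[Z_{0,t}\mid\epsilon_1,\dots,\epsilon_K]=u_t+\sum_{s=1}^KZ_{0,s}\eta_su_{t-s},\qquad R_K=\sum_{t>K}\mathbb E(Z_t^K)^\theta.$$
As in (5), $Z_{0,t}=Z_t^K+\sum_{K<s<t}Z_s^K\eta_sZ_{s,t}$. By (3), the sums $\Sigma_N=\sum_{t\le N}\mathbb EZ_{0,t}^\theta$ satisfy
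$$\Sigma_N\le\Sigma_K+C_2R_K(1+\Sigma_N),$$
where $C_2$ depends only on $\theta$ and on a bound for $\mathbb E|\eta_0|^\theta$.

If $C_2R_K<1$, the martingales $V_t^{(k)}$ defined by the last sum in (6) are thus bounded in $L_\theta$. They satisfy
$$V_t^{(k)}=\sum_{j\le k}b_j\xi_{t-j}V_{t-j}^{(k-j)}+\sum_{j>k}b_j,$$
so their limits give a solution with $\kappa\ge\theta$.

For the second criterion, note that under $\mathbb P_b$ the variable $W_{ik}$ dominates a product of $i$ independent copies of $\xi_kZ_{0,k}$. If $\mathbb E(\xi_kZ_{0,k})^2>1$ for some $k$, the same holds for an exponent slightly below $2$. Hence $\kappa<2$.

*Case (a) -* At $d=0$ the coefficients are $a_j=\alpha\beta^{j-1}$, and $Z_{0,k}=\alpha\prod_{0<s<k}(\alpha\xi_s+\beta)$. Choose $\theta>1$ with $\mathbb E(\alpha\xi_0+\beta)^\theta<1$. Then $C_2R_K<1$ and $\mathbb E(\xi_kZ_{0,k})^2>1$ for large $K$ and $k$.

For $j\ge1$, the $j$-th coefficient of $(1-z)^{-d}$ is at most $Cd\,j^{d-1}$. So $u$ is continuous in $\ell^\theta$ at $d=0$, and both strict inequalities persist for small $d$. This gives a solution satisfying $(T_\kappa)$.

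The expansion of $u_j$ in $(B_d)$ follows from Stirling's formula, because the rational factor has exponentially decaying coefficients. Write $(1-z)^d=1-\sum_j\pi_jz^j$, so that $b=\pi+a-\pi*a$ and $\pi_j\asymp j^{-1-d}$. For $d\le1/2$ we have $\pi_{j-i}/\pi_j\le(j/(j-i))^2$. Hence
$$\frac{(\pi*a)_j}{\pi_j}\le\sum_{i<j}a_i\Big(\frac j{j-i}\Big)^2\to\frac\alpha{1-\beta}<1.$$
So $b_j\asymp\pi_j$ beyond an index independent of $d$. For the finitely many remaining indices, $b_j\to a_j>0$ as $d\to0$.

*Case (b) -* The sequence $u$ is strictly log-convex. Induction in Kaluza's identity
$$u_jb_{j+1}=\sum_{i=1}^jb_i(u_{j+1}u_{j-i}-u_ju_{j+1-i})$$
gives $b_j>0$. The function $1-\sum_jb_jz^j$ is analytic off $[1,\infty)$ and equivalent to $(1-z)^d/\lambda$ at $1$. The transfer theorem [14] then gives $b_j\sim\pi_j/\lambda$. Together with Stirling's formula for $u_j$, this proves $(B_d)$.

Fix $\theta\in(1/(1-d),2)$. As the degrees of freedom decrease to $4$, $\mathbb E|\eta_0|^\theta$ stays bounded and $\mathbb E\xi_0^2\to\infty$. Since $R_0=O(\lambda^\theta)$, the first criterion holds for small $\lambda$, uniformly for degrees of freedom near $4$. The second then holds with $k=1$ once they are close enough to $4$. $\square$
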